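\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{thrm}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\rd}{\mathrm d}
\newcommand{\rE}{\mathrm E}
\newcommand{\rP}{\mathrm P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\Pois}{\mathrm{Pois}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}

\title{On Optimal Lattice Approximations of Infinitely Divisible Distributions and L\'evy Processes in the Kolmogorov Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well, in the worst case, an infinitely divisible distribution $\mu$ on the line can be approximated in the Kolmogorov metric by an infinitely divisible distribution on the lattice $a\Z$. Let $Q$ be the largest mass that $\mu$ gives to an interval of length $a$. With no assumptions on $\mu$, an error of $CQ^{2/3}$ is attainable, where $C$ is an absolute constant. This order is optimal, even among subordinators with bounded densities. If one compound Poisson process on the lattice, plus a deterministic drift, must approximate the marginals of a L\'evy process at all times, then the optimal worst-case order is $Q^{1/2}$. The same is true if a subordinator must be approximated without negative jumps. The order $Q^{1/2}$ is attained by an explicit discretization of the L\'evy measure. When this measure has a density that is monotone on each half-line, as it does for all self-decomposable distributions, the same discretization has error at most $CQ$ at all times. For continuous $\mu$, no distribution on the lattice improves on this by more than a constant factor.
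\end{abstract}

\section{Introduction}

Infinitely divisible distributions are used to model price changes in two different ways. At high frequencies one respects the tick size $a$ and works on the lattice $a\Z$, as in \cite{BPS}. At lower frequencies one ignores the tick size and uses a continuous model, such as a tempered stable (TS) distribution. It is natural to ask how well these descriptions can be reconciled. Simply rounding the continuous model does not answer the question, because the rounded distribution need not be infinitely divisible.

Grabchak and Saba \cite{GS} approached this problem through Poisson mixtures. If $X$ is a subordinator and $Z$ is an independent Poisson process with rate $1$, then $aZ(X/a)$ is infinitely divisible, takes values in $a\Z$, and converges in distribution to $X$ as $a\downarrow0$; see also \cite{SvH}. For this construction and its bilateral extensions, they bounded the Kolmogorov distance by $\mathcal O(a^{1/2})$, assuming finite variation, a finite mean, and an integrable characteristic function. For TS distributions with a finite mean and index $\alpha\in(0,1)$ they obtained $\mathcal O(a^{1/(2-\alpha)})$. Rates for a different lattice scheme are given in \cite{MVJ}, under a condition that ensures the existence of densities, and rates for compound Poisson approximations are given in \cite{AH}. These results concern particular schemes, and their constants depend on the distribution being approximated.

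The purpose of this paper is to find out what the best scheme can achieve. We impose no assumptions on moments, densities, or variation, and we measure the size of a tick by
$$
Q=\sup_x\mu([x,x+a]).
$$
For continuous $\mu$, the best approximation by an arbitrary distribution on $a\Z$ has Kolmogorov error of order $Q$. We show that requiring infinite divisibility changes the worst-case order to exactly $Q^{2/3}$. Requiring, in addition, that one lattice process should serve at all time horizons changes it to exactly $Q^{1/2}$. Here a lattice process is a compound Poisson process on $a\Z$ plus a deterministic drift. On the other hand, when the L\'evy density is monotone on each half-line, an explicit lattice process has error of order at most $Q$ at all horizons, with an absolute constant.

Bounds that hold uniformly over all distributions go back to Kolmogorov's problem of approximating $n$-fold convolutions by infinitely divisible distributions. Arak showed that the optimal rate there is $n^{-2/3}$, see \cite{AZ}. We do not know of an implication between his exponent $2/3$ and ours, but we make essential use of his principle that a large concentration function forces arithmetic structure on the L\'evy measure; see \cite{GEZ} for an account. For symmetric $\mu$, our upper bound $Q^{2/3}$ can also be deduced by combining Arak's inequality for accompanying laws \cite{Arak} with Lemma \ref{lem:round} below. That inequality requires a nonnegative characteristic function, and so it does not apply to subordinators.

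Section \ref{sec:back} collects background, and Section \ref{sec:main} states the main results. The explicit discretization and its simulation are described in Section \ref{sec:scheme}. The proofs are in Section \ref{sec:proofs}, and Section \ref{sec:ext} treats general tempering functions and lists some open questions.

We use the following notation. The letters $c,C$ denote positive absolute constants, which may change from line to line. We write $\wedge$ for the minimum, $\delta_x$ for the point mass at $x$, and $\Phi_\tau$ for the distribution $N(0,\tau^2)$. Products and powers of measures are convolutions, and $\Delta_x:=\delta_x-\delta_0$. For a finite signed measure $\kappa$, we write $\hat\kappa(z)=\int e^{izx}\kappa(\rd x)$, we let $\|\kappa\|$ be its total variation norm, and we set
$$
\|\kappa\|_K:=\sup_x|\kappa((-\infty,x])|.
$$
Thus $\|\mu-\nu\|_K$ is the Kolmogorov distance, and $\|\kappa\kappa'\|_K\le\|\kappa\|_K\|\kappa'\|$.

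\section{Background}\label{sec:back}

Fix $a>0$. An infinitely divisible distribution $\mu$ satisfies $\hat\mu=e^{\Psi_\mu}$, where
\begin{equation}\label{eq:LK}
\Psi_\mu(z)=i\gamma z-\frac{\sigma^2z^2}{2}+\int\left(e^{izx}-1-izx1_{[|x|\le a]}\right)M(\rd x)
\end{equation}
and $M$ is the L\'evy measure, see \cite{Sato}. We write $\mu_t$ for the distribution at time $t$ of the associated L\'evy process. We call $\mu$ a subordinator if it is concentrated on $[0,\infty)$. Set
$$
h_\mu(z):=\sigma^2z^2+\int(1\wedge z^2x^2)M(\rd x).
$$

For a finite measure $N$, let $e(N)=e^{-\|N\|}\sum_{k\ge0}N^k/k!$ be the corresponding compound Poisson distribution. An atom of $N$ at the origin has no effect on it. Let $\cL_a$ be the class of infinitely divisible distributions concentrated on $a\Z$. Since $\hat\nu(2\pi/a)=1$ for $\nu\in\cL_a$, these are exactly the distributions $\delta_be(N)$, where $b\in a\Z$ and $N$ is a finite measure on $a\Z\setminus\{0\}$.

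By a \emph{lattice process} we mean the sum of a compound Poisson process with jumps in $a\Z$ and a deterministic function of time with values in $a\Z$. The deterministic part cannot be dropped. Without it, the variance is at least $a$ times the absolute value of the mean, which rules out a good approximation of, say, a Brownian motion with a large drift.

The concentration function of a distribution $\mu$ is $Q(\mu,r):=\sup_x\mu([x,x+r])$. We use the following elementary facts without comment:
$$
Q(\mu\nu,r)\le Q(\mu,r),\quad Q(\mu,r')\le\Big(1+\frac{r'}r\Big)Q(\mu,r),\quad |Q(\mu,r)-Q(\nu,r)|\le2\|\mu-\nu\|_K.
$$
We also need two classical inequalities, see Chapters III and V of \cite{Petrov}. First, if $\mu$ is infinitely divisible, then
\begin{equation}\label{eq:LeCam}
Q(\mu,r)\le C\,h_\mu(1/r)^{-1/2}.
\end{equation}
Second, Nagaev's nonuniform Berry--Esseen bound states the following. If $\xi_1,\dots,\xi_k$ are iid and centered, and their sum has variance $1$, then the cdf of the sum differs from the standard normal cdf at $x$ by at most $Ck\rE|\xi_1|^3(1+|x|)^{-3}$.

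\section{Main Results}\label{sec:main}

We begin with the approximation of a single distribution.

\begin{thrm}\label{thm:one}
1. For every infinitely divisible $\mu$ and every $a>0$, there is a $\nu\in\cL_a$ with
$$
\|\mu-\nu\|_K\le C\,Q(\mu,a)^{2/3}.
$$
2. For every $a>0$ and $q\in(0,1]$, there is a subordinator $\mu$ with no drift, finite moments of all orders, and a pdf bounded by $q/a$, such that
$$
\|\mu-\nu\|_K\ge c\,q^{2/3}\quad\mbox{for every }\nu\in\cL_a.
$$
\end{thrm}

The distribution in the second part has $Q(\mu,a)\le q$, so the two parts match up to a constant factor. If $r_0=\int|\hat\mu(z)|\rd z$ is finite, as is assumed for the Kolmogorov bound in \cite{GS}, then the first part gives the error $C(r_0a)^{2/3}$.

The distribution $\nu$ in Theorem \ref{thm:one} is tailored to one time horizon, and it may have negative jumps even when $\mu$ has none. Our next result shows that both features are unavoidable. In Section \ref{sec:scheme} we associate an explicit lattice process $Y_a$ with each $\mu$ and $a$. Let $\nu_{a,t}$ be the distribution of $Y_a(t)$.

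\begin{thrm}\label{thm:all}
1. For every infinitely divisible $\mu$ and every $a>0$,
$$
\|\mu_t-\nu_{a,t}\|_K\le C\,Q(\mu_t,a)^{1/2}\quad\mbox{for all }t>0.
$$
If $\mu$ is a subordinator, then $Y_a$ is nondecreasing.\\
2. Fix $a>0$ and a nondecreasing function $\omega$ on $(0,1]$. Assume that for every subordinator $\mu$ there is a lattice process whose marginals $\nu_t$ satisfy $\|\mu_t-\nu_t\|_K\le\omega(Q(\mu_t,a))$ for all $t>0$. Then
$$
\liminf_{q\downarrow0}\,q^{-1/2}\omega(q)>0.
$$
3. For every $a>0$ and $q\in(0,1]$, there is a subordinator $\mu$ with a pdf bounded by $q/a$ such that $\|\mu-\nu\|_K\ge c\,q^{1/2}$ for every $\nu\in\cL_a$ whose L\'evy measure is concentrated on $(0,\infty)$.
\end{thrm}

The extremal examples have L\'evy measures with a large atom away from the lattice. For many standard models the explicit process does much better.

\begin{thrm}\label{thm:mono}
Let $\mu$ be infinitely divisible, with any drift and Gaussian part. Assume that $M$ has a density that is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$. Then
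$$
\|\mu_t-\nu_{a,t}\|_K\le C\,Q(\mu_t,a)\quad\mbox{for all }a,t>0.
$$
If, in addition, $\mu_t$ is continuous, then
$$
\|\mu_t-\nu_{a,t}\|_K\le C\inf_\nu\|\mu_t-\nu\|_K,
$$
where the infimum is over all distributions on $a\Z$, infinitely divisible or not.
\end{thrm}

Both conclusions apply to every nondegenerate self-decomposable distribution. They also apply to every TS distribution whose tempering function is nonincreasing in $|x|$, for all $\alpha\in(0,2)$. This includes the two families simulated in \cite{GS}. The constant does not depend on the parameters, and unbounded densities are allowed.

No bound of this kind holds for Poisson mixtures. Let $X$ have a gamma distribution with shape $t$ and scale $a$. Then $X$ and $aZ(X/a)$ have the same mean, their variances are $ta^2$ and $2ta^2$, and both are asymptotically normal as $t\to\infty$. Their Kolmogorov distance therefore has a positive limit, although $Q(\mu_t,a)\to0$.

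\section{The Discretization and Simulation}\label{sec:scheme}

For $x\ne0$, let $\tilde x:=a\lfloor x/a+U\rfloor$, where $U$ is uniform on $(0,1)$. Then $\rE[\tilde x]=x$ and $\Var(\tilde x)\le a^2/4$. Mean-preserving rounding of this kind is standard in actuarial work, see \cite{Gerber}. Rounding every jump would inflate the variance, so we keep a jump of size $x$ only with probability
$$
w(x):=x^2/\rE[\tilde x^2]
$$
and move the mean of the discarded jumps into the drift. Note that
\begin{equation}\label{eq:w}
w(x)=|x|/a\ \mbox{ for }|x|\le a,\qquad 0\le(1-w(x))x^2\le a^2/4\ \mbox{ for all }x.
\end{equation}
For small jumps this is a lattice form of the variance matching in \cite{AR} and \cite{MVJ}. With $\mu$ as in \eqref{eq:LK}, define
\begin{align*}
M_a(B)&:=\int w(x)\rP(\tilde x\in B\setminus\{0\})M(\rd x)+\frac{\sigma^2}{2a^2}(\delta_a+\delta_{-a})(B),\\
\beta_a&:=\gamma+\int x\left(1_{[|x|>a]}-w(x)\right)M(\rd x).
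\end{align*}
By \eqref{eq:w}, $\beta_a$ is finite and $\|M_a\|\le h_\mu(1/a)$. We let $Y_a(t)$ be $a\lfloor\beta_at/a\rfloor$ plus a compound Poisson process with L\'evy measure $M_a$. If $\mu$ is a subordinator with drift $\gamma_0\ge0$, then $\beta_a=\gamma_0+\int x(1-w(x))M(\rd x)\ge0$, and so $Y_a$ is nondecreasing.

\medskip
\noindent\textbf{Algorithm 1.} Simulation of $Y_a(t)$.\\
\textbf{1.} Independently simulate $K_\pm\sim\Pois\big(ta^{-2}\big(\sigma^2/2+\int_{0<\pm x\le a}x^2M(\rd x)\big)\big)$.\\
\textbf{2.} Simulate a Poisson point process with intensity $tM$ on $\{|x|>a\}$. Keep each point $x$ with probability $w(x)$, round it to $\tilde x$, and let $V$ be the sum of the results.\\
\textbf{3.} Return $a\lfloor\beta_at/a\rfloor+a(K_+-K_-)+V$.
\medskip

For a subordinator, $h_\mu(1/a)\le1.6\int(1-e^{-x/a})M(\rd x)$. Thus the expected number of random jumps is at most $1.6$ times that of the Poisson mixture.

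In the proofs we leave the drift unrounded and work with $T\mu:=\delta_{\beta_a}e(M_a)$. The map $T$ commutes with convolution, and it preserves the mean and the variance when they exist.

\section{Proofs}\label{sec:proofs}

By scaling, we take $a=1$ throughout this section. Rounding the drift changes $T\mu$ by at most $Q(T\mu,1)\le Q(\mu,1)+2\|\mu-T\mu\|_K$ in the Kolmogorov metric. Further, the assumptions of the theorems pass from $\mu$ to $\mu_t$. Hence, for the upper bounds in Theorems \ref{thm:all} and \ref{thm:mono}, it suffices to estimate $\|\mu-T\mu\|_K$.

\subsection{Three lemmas on concentration}

\begin{lemma}\label{lem:basic}
Let $s>0$, let $H$ be a distribution, and let $P$ be a distribution with mean $b$ and variance at most $s^2$.\\
1. We have $Q(H,s)\le CQ(PH,s)$.\\
2. We have $\|PH-\delta_bH\|_K\le2Q(H,s)$.\\
3. For every $y\in\R$, we have $\int(1+|x-y|/s)^{-2}H(\rd x)\le CQ(H,s)$.\\
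4. If $b=0$, then any distributions $\mu,\nu$ satisfy $\|\mu-\nu\|_K\le C\|(\mu-\nu)P\|_K+CQ(\mu,s)$.
\end{lemma}

\begin{proof}
Chebyshev's inequality gives $Q(PH,5s)\ge\frac34Q(H,s)$, which implies the first part. The distance in the second part is at most $\int(1+|x-b|/s)P(\rd x)\,Q(H,s)$. For the third part, split the line into intervals of length $s$. For the fourth, the first two parts give
$$
\|\mu-\nu\|_K\le\|(\mu-\nu)P\|_K+2Q(\mu,s)+CQ(\nu P,s),
$$
and $Q(\nu P,s)\le Q(\mu,s)+2\|(\mu-\nu)P\|_K$.
\end{proof}

Estimates like the next one are classical, see \cite{AZ}.

\begin{lemma}\label{lem:small}
Let $P,P'$ be infinitely divisible, with the same mean and variance, and with L\'evy measures concentrated on $[-L,L]$. For every distribution $H$,
$$
\|(P-P')H\|_K\le CQ(PH,L).
$$
\end{lemma}

\begin{proof}
We may assume that the mean is zero. Let $s^2$ be the variance. If $s\le L$, apply the first two parts of Lemma \ref{lem:basic}. Otherwise, write $P$ as the distribution of a sum of $k$ iid copies of a random variable $\xi$. Then
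$$
k\rE|\xi|^3\le\left(k\rE[\xi^2]\cdot k\rE[\xi^4]\right)^{1/2}\le s\left(L^2s^2+3s^4/k\right)^{1/2}\to Ls^2
$$
as $k\to\infty$, and the same holds for $P'$. By Nagaev's bound, the cdfs of $P$ and $P'$ differ at $x$ by at most $C(L/s)(1+|x|/s)^{-2}$. Lemma \ref{lem:basic} now gives $\|(P-P')H\|_K\le C(L/s)Q(PH,s)\le CQ(PH,L)$.
\end{proof}

\begin{lemma}\label{lem:round}
Let $n\ge1$, let $N$ be a measure with $\|N\|\le n$, and set $\tilde N(B)=\int\rP(\tilde x\in B)N(\rd x)$. For every distribution $H$,
$$
\|(e(N)-e(\tilde N))H\|_K\le CQ(e(N)H,\sqrt n)+1/n.
$$
\end{lemma}

\begin{proof}
Let $X\sim e(N)H$, and obtain $Y\sim e(\tilde N)H$ by independently rounding each jump of the compound Poisson part. There are more than $2n$ jumps with probability at most $1/n$. Otherwise, given $X$ and the jumps, $Y-X$ has mean zero and variance at most $n$. Hence, for each $y$,
$$
|\rP(X\le y)-\rP(Y\le y)|\le\rP(|Y-X|\ge|X-y|)\le\frac1n+\rE\Big[1\wedge\frac n{(X-y)^2}\Big].
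$$
Now apply the third part of Lemma \ref{lem:basic}.
\end{proof}

\subsection{Bounds for the explicit process}

\begin{proof}[Proof of Theorem \ref{thm:all}, Part 1]
Let $q=Q(\mu,1)$, $n=1/q$, and $L=\inf\{r\ge1:h_\mu(1/r)\le n\}$. Either $L=1$ or $h_\mu(1/L)=n$. In both cases, using \eqref{eq:LeCam} in the second, we have $Q(\mu,L)\le C\sqrt q$. Let $N$ be the restriction of $M$ to $\{|x|>L\}$, so that $\|N\|\le n$, and write $\mu=Pe(N)$.

We pass from $\mu$ to $T\mu$ in three steps. First, replace $P$ by $TP$. Its jumps are bounded by $2L$, so this costs $C\sqrt q$ by Lemma \ref{lem:small}. Note that any distribution within $C\sqrt q$ of $\mu$ has concentration function at $\sqrt n$ of order at most $\sqrt q$. Second, write $e(N)=e(wN)e((1-w)N)$, where $wN$ is the measure with density $w$ with respect to $N$. Replace the last factor by the point mass at its mean. By \eqref{eq:w} its variance is at most $n$, so this costs $C\sqrt q$ by Lemma \ref{lem:basic}. Third, round the jumps of $e(wN)$. This costs $C\sqrt q$ by Lemma \ref{lem:round}. The claim about subordinators was checked in Section \ref{sec:scheme}.
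\end{proof}

For Theorem \ref{thm:mono} we need to examine the error in the exponent, which is
\begin{equation}\label{eq:R}
R(z):=\Psi_{T\mu}(z)-\Psi_\mu(z)=\sigma^2\Big(\cos z-1+\frac{z^2}2\Big)+\int r_x(z)M(\rd x),
\end{equation}
where
\begin{equation}\label{eq:r}
r_x(z)=\left(\rE e^{iz\tilde x}-e^{izx}\right)-(1-w(x))\rE\left[e^{iz\tilde x}-1-iz\tilde x\right].
\end{equation}

\begin{lemma}\label{lem:R}
For $|z|\le1$ we have $|R(z)|\le|z|h_\mu(z)$. If $M$ is concentrated on $[-L,L]$ and $\mu$ has variance $s^2$, then $R(z)=(iz)^3\hat\kappa(z)$ for a signed measure $\kappa$ on $[-L-1,L+1]$ with $\|\kappa\|\le s^2$.
\end{lemma}

\begin{proof}
By symmetry, consider $x>0$. Since $w(x)\rE[\tilde x^2]=x^2$, Taylor's formula gives
$$
r_x(z)=(iz)^3\int_0^{x+1}e^{izy}k_x(y)\rd y,\qquad 2k_x(y)=w(x)\rE(\tilde x-y)_+^2-(x-y)_+^2.
$$
If $x\le1$, then $\int|k_x|\le(x^2+x^3)/6\le x^2$. If $x>1$, note that $\rE(\tilde x-y)_+^2-(x-y)_+^2$ and $(1-w(x))(x-y)_+^2$ both lie in $[0,1/4]$ for $y\ge0$. Thus $|k_x|\le1/8$, and again $\int|k_x|\le x^2$. The Gaussian term in \eqref{eq:R} has the same form, with a kernel on $[-1,1]$ of norm $\sigma^2/6$. This proves the second claim and shows that $|r_x(z)|\le|z|^3x^2$. For $|x|\ge1$, \eqref{eq:w} and \eqref{eq:r} also give $|r_x(z)|\le|z|/2+|z|/(2|x|)\le|z|$. The first claim follows.
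\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mono}]
Let $m$ be the L\'evy density and set
$$
L=\sup\left(\{1\}\cup\{|x|:m(x)\ge|x|^{-1/2}\}\right).
$$
This is finite, since monotonicity and integrability give $|x|m(x)\to0$ as $|x|\to\infty$. Write $\mu=PP'$, where $P'$ is the compound Poisson distribution formed by the jumps with $|x|>L$.

The L\'evy measure of $P$ is a mixture of Lebesgue measures on intervals with one endpoint at $0$. Since $\int_0^l(1-\cos zx)\rd x\ge cl(1\wedge z^2l^2)$, there is an absolute constant $z_0\in(0,1)$ such that
\begin{equation}\label{eq:lowerpsi}
\Re\Psi_P(z)\le-2z_0h_P(z),\quad z\in\R.
\end{equation}
Fix a symmetric distribution $U$ with a Schwartz density and with $\hat U$ supported in $[-z_0,z_0]$. By the fourth part of Lemma \ref{lem:basic}, we may convolve with $U$ when estimating distances.

\emph{Step 1: the large jumps.} Let $\cA$ be the Banach algebra of restrictions to $[-1,1]$ of Fourier transforms of finite complex measures, with the quotient norm. It contains all smooth functions, and $\|(e^{izy}-e^{izx})/z\|_\cA\le|y-x|$. Let $R=\Psi_{TP'}-\Psi_{P'}$. We claim that $\|R(z)/z\|_\cA\le C$.

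The second term in \eqref{eq:r} contributes at most $\int_{|x|>L}m(x)(2|x|)^{-1}\rd x\le2$. For the first term, note that on $(L,\infty)$ the function $m$ is a mixture of indicators of intervals $(L,l)$ with total weight at most $1$, and similarly on the negative side. It therefore suffices to bound the norm of
$$
z^{-1}\int_L^l\left(\rE e^{iz\tilde x}-e^{izx}\right)\rd x
$$
uniformly in $L$ and $l$. The incomplete unit cells at the two ends contribute at most $2$. The integral over a complete cell $[k,k+1]$ equals $e^{izk}v(z)$, where $v(z)=(1+e^{iz})/2-(e^{iz}-1)/(iz)$ has a double zero at $0$. Hence the cells with $k_1\le k<k_2$ contribute
$$
\left(e^{izk_2}-e^{izk_1}\right)\frac{v(z)}{z(e^{iz}-1)}.
$$
The fraction is a fixed smooth function on $[-2,2]$, and the claim follows.

Consequently $\|R\|_\cA\le C$ and $\|(e^{R(z)}-1)/z\|_\cA\le C$. The cdf of $(P\,TP'-\mu)U$ is
$$
\frac1{2\pi}\int e^{-izx}\,\frac{e^{R(z)}-1}{-iz}\,\hat\mu(z)\hat U(z)\rd z.
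$$
It is thus the convolution of a measure of norm at most $C$ with the density of $\mu U$. That density is bounded by $CQ(\mu,1)$. We conclude that
\begin{equation}\label{eq:step1}
\|P\,TP'-\mu\|_K\le CQ(\mu,1).
\end{equation}

\emph{Step 2: the small jumps.} We show that, for every distribution $H$,
\begin{equation}\label{eq:step2}
\|(TP-P)H\|_K\le CQ(PH,1).
\end{equation}
If $L=1$, this follows from Lemma \ref{lem:small}. Assume that $L>1$, center $P$, and let $s^2$ be its variance. Monotonicity gives $s^2\ge L^{5/2}/3$. Hence $L+1\le Cs$ and $s^2/L^2\ge cs^{2/5}$. For $|z|\le1$ and $u=s|z|$, it follows that
$$
h_P(z)\ge s^2(z^2\wedge L^{-2})\ge c(u^2\wedge u^{2/5}).
$$
For $r\in[0,1]$ let $\Psi_r=(1-r)\Psi_P+r\Psi_{TP}$. Lemma \ref{lem:R} and \eqref{eq:lowerpsi} give $\Re\Psi_r\le-z_0h_P$ on $[-z_0,z_0]$. Also, $|\Psi_r'(z)|\le s^2|z|$ and $|\Psi_r''(z)|\le s^2$. With $\kappa$ as in Lemma \ref{lem:R} for $P$, the cdf $F$ of $(TP-P)U$ has Fourier transform
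$$
D(z)=z^2\hat\kappa(z)\hat U(z)\int_0^1e^{\Psi_r(z)}\rd r.
$$
Since $|\hat\kappa^{(k)}|\le s^2(L+1)^k\le Cs^{k+2}$ for $k\le2$, the product rule gives
$$
|D^{(k)}(z)|\le Cs^k(1+u)^4e^{-c(u^2\wedge u^{2/5})},\quad k=0,2.
$$
Thus $\int|D|\le C/s$ and $\int|D''|\le Cs$, which imply $|F(x)|\le Cs^{-1}(1+|x|/s)^{-2}$. By Lemma \ref{lem:basic},
$$
\|(TP-P)HU\|_K\le Cs^{-1}Q(PH,s)\le CQ(PH,1),
$$
and \eqref{eq:step2} follows. Taking $H=TP'$ and using \eqref{eq:step1} proves the first claim of the theorem.

Finally, let $\mu$ be continuous and let $\nu$ be concentrated on $\Z$. Then $\mu([k,k+1])=\mu((k,k+1))\le2\|\mu-\nu\|_K$ for each $k\in\Z$. Hence $Q(\mu,1)\le4\|\mu-\nu\|_K$, which gives the second claim.
\end{proof}

\subsection{The upper bound in Theorem \ref{thm:one}}

By Lemma \ref{lem:round}, rounding is cheap when there are few jumps. We therefore reduce their number before rounding. The next lemma says that a compound Poisson distribution that is not too spread out is, after smoothing, nearly invariant under translation by a typical jump. Deducing such invariance from an entropy bound is an idea from the theory of random walks, see \cite{BDKY}. We write $I(\cdot\,;\cdot)$ for mutual information, and refer to \cite{CT} for its standard properties.

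\begin{lemma}\label{lem:entropy}
Let $M$ be a finite measure, let $\tau>0$ and $j\ge1$, and assume that $Q(e(M),\tau)\ge2^{-j}$.\\
1. There is a continuous, even, subadditive function $p:\R\to[0,1]$ with $p(0)=0$ such that $\int p^2\rd M\le Cj$, and such that $\{p\le1/2\}$ meets at most $e^{Cj}$ of the cells $[k\tau,(k+1)\tau)$, $k\in\Z$.\\
2. We have $\int\|\Delta_xe(M)\Phi_\tau\|^2M(\rd x)\le Cj^2$.
\end{lemma}

\begin{proof}
Let $f$ be the density of $e(M)\Phi_\tau$. It is at least $c2^{-j}/\tau$ on some interval of length $\tau$, so $\|f\|_2^2\ge c4^{-j}/\tau$. We have $|\hat f|^2=e^{-g}$, where
$$
g(z)=2\int(1-\cos zx)M(\rd x)+\tau^2z^2.
$$
Let $\rho$ be the probability measure with density $e^{-g}/(2\pi\|f\|_2^2)$. By Jensen's inequality,
$$
\exp\Big\{\frac12\int g\,\rd\rho\Big\}\le\frac{\int e^{-g(z)/2}\rd z}{2\pi\|f\|_2^2}\le C4^j,
$$
and so $\int g\,\rd\rho\le Cj$. Define $p\ge0$ by
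$$
p(y)^2=\frac12\int|e^{izy}-1|^2\rho(\rd z)=1-\frac{\int f(x)f(x+y)\rd x}{\|f\|_2^2}.
$$
The first expression shows that $p$ is even and subadditive, that $\int p^2\rd M\le Cj$, and that $p(y)\le C\sqrt j\,|y|/\tau$. The second shows that $p\le1$ and that $\int(1-p^2)\rd y\le C4^j\tau$. Each cell that meets $\{p\le1/2\}$ contains an interval of length $c\tau/\sqrt j$ on which $p\le3/4$. There are thus at most $C4^j\sqrt j$ such cells, which proves the first part.

Let $M_0$ be the restriction of $M$ to $\{p\le1/4\}$. Then $\|M-M_0\|\le Cj$, so it suffices to bound the integral in the second part with respect to $M_0$. Let $X,X'\sim e(M_0)$ and $Z\sim\Phi_\tau$ be independent. We first show that
\begin{equation}\label{eq:info}
I(X;X+Z)\le Cj^2.
\end{equation}
Let $S$ be the symmetric compound Poisson process with $S_1$ distributed as $X-X'$. Then
$$
I(X;X+Z)=I(X;X-X'+Z\mid X')\le I(S_1;S_1+Z).
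$$
Set $T_0=0$ and $T_{l+1}=\inf\{t>T_l:p(S_t-S_{T_l})>1/4\}$. The generator of $S$ maps $p^2$ to the function
$$
y\mapsto2\iint\cos(zy)(1-\cos zx)M_0(\rd x)\rho(\rd z),
$$
which is at most $Cj$. By Dynkin's formula, $\rP(T_1\le t)\le16\,\rE[p(S_{T_1\wedge t})^2]\le Cjt$. The $T_l$ therefore form a renewal process in which each gap exceeds $c/j$ with probability at least $1/2$. Hence $K=\max\{l:T_l\le1\}$ satisfies $\rE[K]\le Cj$.

The times $T_1,\dots,T_K$ split $S_1$ into $K+1$ increments. All of them lie in $\{p\le1/2\}$, since every jump of $S$ lies in $\{p\le1/4\}$. Let $\Xi$ be the list of the cells containing these increments. The entropy of $K$ is at most $1+\log(1+\rE[K])$, so by the first part the entropy of $\Xi$ is at most $Cj^2$. Given $\Xi$, the variable $S_1$ lies in a known interval of length $(K+1)\tau$. The capacity bound for the Gaussian channel gives
$$
I(S_1;S_1+Z)\le Cj^2+\tfrac12\rE\left[\log\left(1+(K+1)^2\right)\right]\le Cj^2,
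$$
which proves \eqref{eq:info}.

Now fix a positive integer $n\ge\|M_0\|$ and write $X=\xi_1+\dots+\xi_n$, where the $\xi_l$ are iid with distribution $e(M_0/n)$. By independence, $nI(\xi_1;X+Z)\le I(X;X+Z)$. Let $H$ and $H'$ be the distributions of $X-\xi_1+Z$ and $X+Z$. Pinsker's inequality gives $\rE\|\delta_{\xi_1}H-H'\|^2\le Cj^2/n$. Since $e(M_0/n)\ge e^{-1}(\delta_0+M_0/n)$, it follows that
$$
\int\|\Delta_xH\|^2M_0(\rd x)\le2\int\|\delta_xH-H'\|^2M_0(\rd x)+2n\|H-H'\|^2\le Cj^2.
$$
As $H$ is a convolution factor of $e(M)\Phi_\tau$, the second part follows.
\end{proof}

The following proof uses dissociated sets in the way that is usual in inverse Littlewood--Offord theory (\cite{AZ}, \cite{TV}). Related uses of moment matching can be found in \cite{BC} and \cite{DP}.

\begin{lemma}\label{lem:reduce}
There is an absolute constant $\lambda_0\ge1$ with the following property. For every finite measure $M$ with $\lambda=\|M\|\ge\lambda_0$, there are $b\in\R$ and a measure $N$ with $\|N\|\le0.9\lambda$ such that
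$$
\|(e(M)-\delta_be(N))\Phi_1^5\|_K\le C/\lambda.
$$
\end{lemma}

\begin{proof}
\emph{Step 1: a set of good jumps.} Let $P=e(M/12)$ and $J=\lceil\log_2\lambda\rceil$. For $1\le j\le J$, let $\tau_j$ be the smallest number in $\{1,2,4,\dots\}$ with $Q(P,\tau_j)\ge2^{-j}$, and set $\tau_{J+1}=1$. Let $G_j=\Phi_{\tau_j}^5$. Then $G_j=G_{j+1}V_j$, where $V_j$ is centered normal with variance at most $5\tau_j^2$. If $\tau_j=1$, then $V_j=\delta_0$. Otherwise $Q(P,\tau_j)\le2Q(P,\tau_j/2)<2^{1-j}$. In both cases, by Lemma \ref{lem:basic},
\begin{equation}\label{eq:band}
\|P(\delta_0-V_j)\|_K\le C2^{-j}.
\end{equation}
Apply Lemma \ref{lem:entropy} to $M/12$ and each $\tau_j$, and let $p$ be the function obtained for $j=J$. The even function
$$
D(x)=J^{-1}p(x)^2+\sum_{j=1}^Jj^{-4}\|\Delta_xP\Phi_{\tau_j}\|^2
$$
satisfies $\int D\,\rd M\le C_1$ for an absolute constant $C_1$. Thus the symmetric set $A=\{D\le2C_1/\lambda\}$ has $M(A)\ge\lambda/2$.

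Set $H=P^6G_J=e(M/2)G_J$. We claim that
\begin{equation}\label{eq:key}
\|\Delta_{x_1}\cdots\Delta_{x_k}H\|_K\le C\lambda^{-k/2}\quad\mbox{for }x_1,\dots,x_k\in A\mbox{ and }k\le5.
\end{equation}
Indeed, $\kappa=\Delta_{x_1}\cdots\Delta_{x_k}P^5$ satisfies $\|\kappa G_j\|\le Cj^{10}\lambda^{-k/2}$ for $j\le J$, as one sees by pairing each difference with one factor $P\Phi_{\tau_j}$. Since $G_J=G_1+\sum_{j<J}G_{j+1}(\delta_0-V_j)$, \eqref{eq:band} gives
$$
\|\kappa PG_J\|_K\le\|\kappa G_1\|+C\sum_{j<J}2^{-j}\|\kappa G_{j+1}\|\le C\lambda^{-k/2}.
$$

\emph{Step 2: few generators.} Call $u_1,\dots,u_r\in A$ dissociated if their $2^r$ subset sums differ pairwise by more than $\tau_J\lambda^{-2}$. On $A$ we have $p\le C\sqrt{J/\lambda}$. Hence, if $r\le c\sqrt{\lambda/J}$, all subset sums lie in $\{p\le1/2\}$, and Lemma \ref{lem:entropy} gives $2^r\le e^{CJ}(\lambda^2+1)$. Subfamilies of a dissociated family are dissociated. For large $\lambda_0$, it follows that every dissociated family has $r\le C\log\lambda$.

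Take a maximal such family and set $u_{r+l}=-u_l$ for $l\le r$. By maximality, each $x\in A$ is within $\tau_J\lambda^{-2}$ of $y(x)=\sum_{l\in S(x)}u_l$ for some $S(x)\subset\{1,\dots,2r\}$. We take the first such set in a fixed ordering, so that $S$ is measurable. Then $\|(\delta_x-\delta_{y(x)})H\|\le\lambda^{-2}$.

\emph{Step 3: few atoms.} For a set $B$ of indices, write $\Delta^B=\prod_{l\in B}\Delta_{u_l}$. Expand $\delta_{y(x)}=\prod_{l\in S(x)}(\delta_0+\Delta_{u_l})$, and group the terms of degree at least five according to their five smallest indices. This gives
$$
\delta_{y(x)}=\sum_{B\subset S(x),\,|B|\le4}\Delta^B+\sum_{B\subset S(x),\,|B|=5}\Delta^B\prod_{l\in S(x),\,l>\max B}\delta_{u_l}.
$$
By \eqref{eq:key}, for $x\in A$,
\begin{equation}\label{eq:taylor}
\Big\|\Big(\delta_x-\sum_{|B|\le4}1_{[B\subset S(x)]}\Delta^B\Big)H\Big\|_K\le\lambda^{-2}+Cr^5\lambda^{-5/2}\le C\lambda^{-2}.
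\end{equation}
Let $M'$ be the restriction of $M/2$ to $A$, so that $\|M'\|\ge\lambda/4$. By Carath\'eodory's theorem for cones, there is a measure $M^*=\sum_{l=1}^dm_l\delta_{x_l}$ on $A$, with $d\le(2r+1)^4$, that gives the same integral as $M'$ to each of the functions $1_{[B\subset S(x)]}$ with $|B|\le4$. The case $B=\emptyset$ shows that the masses agree. Hence
$$
e(M')-e(M^*)=(M'-M^*)\int_0^1e\big(tM'+(1-t)M^*\big)\rd t,
$$
and \eqref{eq:taylor} gives
\begin{equation}\label{eq:cara}
\|(e(M')-e(M^*))H\|_K\le\|(M'-M^*)H\|_K\le C/\lambda.
\end{equation}

\emph{Step 4: halving the atoms.} The distributions $e(\delta_1)$ and $\delta_1e(\frac16\delta_2+\frac13\delta_{-1})$ both have their first three cumulants equal to $1$. The difference of their generating functions is therefore analytic on $\mathbb C\setminus\{0\}$, with a zero of order at least four at $1$. It follows that the difference of the distributions is $\Delta_1^4\kappa_0$ for a fixed finite signed measure $\kappa_0$ on $\Z$. Scaling by $x\in A$ and using \eqref{eq:key} gives
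\begin{equation}\label{eq:unit}
\left\|\left(e(\delta_x)-\delta_xe\left(\tfrac16\delta_{2x}+\tfrac13\delta_{-x}\right)\right)H\right\|_K\le C\lambda^{-2}.
\end{equation}
Set $b=\sum_l\lfloor m_l\rfloor x_l$ and
$$
N=M-M'+\sum_{l=1}^d\left((m_l-\lfloor m_l\rfloor)\delta_{x_l}+\lfloor m_l\rfloor\left(\tfrac16\delta_{2x_l}+\tfrac13\delta_{-x_l}\right)\right).
$$
For large $\lambda_0$ we have $\|N\|\le\lambda-\frac12(\lambda/4-d)\le0.9\lambda$. Since $M-M'\ge M/2$, the factor $e(M/2)$ is never altered. Thus \eqref{eq:cara} and at most $\lambda$ applications of \eqref{eq:unit} give $\|(e(M)-\delta_be(N))G_J\|_K\le C/\lambda$. Both distributions have the factor $P$, so by \eqref{eq:band} we may replace $G_J$ by $G_{J+1}=\Phi_1^5$ at a cost of $C2^{-J}\le C/\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}, Part 1]
Let $q=Q(\mu,1)$ and $n=\lambda_0q^{-2/3}$. Apply $T$ to the factor of $\mu$ that contains the drift, the Gaussian part, and the jumps in $[-1,1]$. By Lemma \ref{lem:small}, this gives a shifted compound Poisson distribution within $Cq$ of $\mu$.

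Next, apply Lemma \ref{lem:reduce} repeatedly, for as long as the mass of the L\'evy measure exceeds $n$. The masses decrease at least geometrically, so the errors sum to at most $C/n$. Using the fourth part of Lemma \ref{lem:basic} to remove $\Phi_1^5$, we obtain $\nu'=\delta_be(N)$ with $\|N\|\le n$ and $\|\mu-\nu'\|_K\le C(q+1/n)\le C/n$.

Finally, let $\nu=\delta_{\lfloor b\rfloor}e(\tilde N)\in\cL_1$. By Lemma \ref{lem:round},
$$
\|\mu-\nu\|_K\le CQ(\nu',\sqrt n)+C/n\le C\left(q\sqrt n+1/n\right)\le Cq^{2/3}.\qedhere
$$
\end{proof}

\subsection{The lower bounds}

Our examples are concentrated near a coarse lattice $\theta\Z$ with $\theta\notin\Z$. The idea is that low frequencies force a good approximation to have many jumps that miss $\theta\Z$, while high frequencies forbid this. We begin with one lemma for each range.

Fix a smooth probability density $\varphi$ supported in $[1,2]$. For $y_0\in[0,1]$ define
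$$
g_{y_0}(y)=\int\varphi(z)(1-\cos zy)(1-\cos z(y-y_0))\rd z.
$$
Then $g_{y_0}(y_0)=0$ and $0\le g_{y_0}(y)\le4y^2$. For all sufficiently small $y_0$,
\begin{equation}\label{eq:g}
g_{y_0}(y)\ge cy^2(y-y_0)^2\ \mbox{ for }|y|\le1,\qquad g_{y_0}(y)\ge c\ \mbox{ for }|y|\ge1.
\end{equation}
The second bound holds for $y_0=0$ by continuity and the Riemann--Lebesgue lemma, and it extends because $|g_{y_0}-g_0|\le4y_0$.

\begin{lemma}\label{lem:low}
There is an absolute constant $\eps_0>0$ with the following property. Let $\mu$ be infinitely divisible with mean $0$, variance $1$, and $\Re\Psi_\mu(1)\le-0.4$. Let $\nu=\delta_be(N)$ satisfy $\|\mu-\nu\|_K\le\eps\le\eps_0$.\\
1. We have $\int(1\wedge y^2)N(\rd y)\ge1/6$.\\
2. If $\mu$ has no Gaussian part, then $\int g_{y_0}\rd N\le\int g_{y_0}\rd M+C\eps$ for $y_0\in[0,1]$.\\
3. If $\mu=\Phi_1$, then $\int_{|y|\le1}y^2N(\rd y)\ge1/8$. If, in addition, $N$ is concentrated on $(0,\infty)$, then $\int(1\wedge y^3)N(\rd y)\le C\eps$.
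\end{lemma}

\begin{proof}
Integrate by parts on $[-\eps^{-1/3},\eps^{-1/3}]$ and use Chebyshev's inequality outside of this interval. This gives $|\hat\nu-\hat\mu|\le C\eps^{2/3}$ on $[-4,4]$. On this interval $|\hat\mu|\ge e^{-8}$, so
$$
\Psi_\nu-\Psi_\mu=(\hat\nu-\hat\mu)/\hat\mu+\mathcal O(\eps^{4/3}).
$$
In particular $\int(1-\cos y)N(\rd y)\ge1/3$, which gives the first part.

Let $f$ be a $C^1$ function supported in $[-4,4]$, and set $u(x)=\int e^{izx}f(z)\hat\mu(z)^{-1}\rd z$. The Cauchy--Schwarz inequality, Plancherel's theorem, and the bound $|\hat\mu'|\le1$ give $\|u'\|_1\le C(\|u'\|_2+\|xu'\|_2)\le C\|f\|_{C^1}$. Since $|\int u\,\rd(\nu-\mu)|\le\eps\|u'\|_1$, we get
\begin{equation}\label{eq:lin}
\Big|\int f(z)(\Psi_\nu(z)-\Psi_\mu(z))\rd z\Big|\le C\eps\|f\|_{C^1}.
\end{equation}
Expanding the product of cosines shows that
$$
\int g_{y_0}\rd N=\Re\int\varphi(z)\left(\tfrac12e^{-izy_0}\Psi_\nu(2z)-(1+e^{-izy_0})\Psi_\nu(z)\right)\rd z,
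$$
where the drift makes no contribution. The same identity holds for $\mu$ and $M$ when there is no Gaussian part. Thus \eqref{eq:lin} gives the second part.

If $\mu=\Phi_1$ and $y_0=0$, the right side vanishes when $\Psi_\nu$ is replaced by $\Psi_\mu$. By \eqref{eq:g} and \eqref{eq:lin}, $\int(1\wedge y^4)N(\rd y)\le C\eps$. Together with the first part, this gives the first claim of the third part. Finally, let $g^*(y)=\int\varphi(z)(2\sin zy-\sin2zy)\rd z$. Then
$$
\int g^*\rd N=\Im\int\varphi(z)\left(2\Psi_\nu(z)-\Psi_\nu(2z)\right)\rd z\le C\eps,
$$
and $1\wedge y^3\le g^*(y)+C(1\wedge y^4)$ for $y>0$. This gives the last claim.
\end{proof}

\begin{lemma}\label{lem:high}
Let $\nu=\delta_be(N)$, let $\theta>0$ and $\zeta\ge2\pi/\theta$, and let $d(x)$ be the distance from $x$ to $\theta\Z$. If $|\hat\nu(z)|\ge e^{-A}$ for all $z\in(2\pi/\theta)\Z\cap(0,\zeta]$, then $\int(1\wedge\zeta^2d(x)^2)N(\rd x)\le CA$.
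\end{lemma}

\begin{proof}
For $u\in[0,\pi]$ and $n\ge1$ we have $n^{-1}\sum_{k=1}^n(1-\cos ku)\ge c(1\wedge n^2u^2)$. If $nu\le\pi$, this follows term by term. Otherwise, it follows from $\sum_{k=1}^n\cos ku\le\pi/(2u)$. Take $n=\lfloor\zeta\theta/(2\pi)\rfloor$ and $u=2\pi d(x)/\theta$, and integrate with respect to $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}, Part 2]
We will choose small absolute constants $c_0$ and $\eta\le1/10$, in this order. Until then, the constants $c,C$ do not depend on them. Let $\lambda$ be a large integer, and set $\theta=\lambda^2+1/2$ and $s=\eta\sqrt\lambda$. Let $\mu$ be the distribution of
$$
X=\theta\Pi+\lambda BE_1+sE_2.
$$
Here $\Pi\sim\Pois(\lambda)$, the variables $E_1,E_2$ are standard exponential, $B$ is Bernoulli with $\rP(B=0)=\lambda^{-1/2}$, and all four are independent.

The variable $\lambda BE_1$ has characteristic function $(1-i\sqrt\lambda z)/(1-i\lambda z)$. It is therefore a subordinator with L\'evy density $(e^{-x/\lambda}-e^{-x/\sqrt\lambda})/x$. Thus $\mu$ is a subordinator with no drift and with all moments finite. Modulo $\theta$, the variables $\lambda E_1$ and $sE_2$ have densities bounded by $2/\lambda$ and $2/s$. Since $\max_k\rP(\Pi=k)\le C\lambda^{-1/2}$, the pdf of $\mu$ is at most $C\eta^{-1}\lambda^{-3/2}$.

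It suffices to show that, for all large $\lambda$, no $\nu=\delta_be(N)\in\cL_1$ satisfies
$$
\|\mu-\nu\|_K\le\eps:=c_0/\lambda.
$$
Indeed, we can then take the smallest such $\lambda$ for which the bound on the pdf is at most $q$. Assume, to the contrary, that there is such a $\nu$.

\emph{Step 1: many jumps are of order $\theta$.} Let $v^2=\Var(X)$ and $y_0=\theta/v$, so that $\frac12\lambda^{-1/2}\le y_0\le\lambda^{-1/2}$. Apply Lemma \ref{lem:low} to the images of $\mu$ and $\nu$ under $x\mapsto(x-\rE[X])/v$. This is allowed for large $\lambda$, since the image of $\mu$ converges to $\Phi_1$. Denote the rescaled L\'evy measures by $\bar M$ and $\bar N$. The atom of $\bar M$ at $y_0$ does not contribute to $\int g_{y_0}\rd\bar M$, so this integral is at most $4\Var(X-\theta\Pi)/v^2\le C\lambda^{-3}$. By \eqref{eq:g},
$$
\int_{|y-y_0|\ge y_0/2}(1\wedge y^2)\bar N(\rd y)\le Cy_0^{-2}(\eps+\lambda^{-3})\le C(c_0+\lambda^{-2}).
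$$
For small $c_0$ it follows that $\int_{|y-y_0|<y_0/2}y^2\bar N(\rd y)\ge1/8$. Hence
\begin{equation}\label{eq:many}
N\big((\theta/2,3\theta/2)\big)\ge\lambda/18.
\end{equation}

\emph{Step 2: most of them are close to $\theta$.} Let $\Omega$ be the union of the intervals $[k\theta,k\theta+\lambda^{1.01}]$ over the integers $k$ with $|k-\lambda|\le\lambda^{0.55}$. For large $\lambda$ we have $\mu(\Omega^c)\le1/\lambda$, and so $\nu(\Omega^c)\le C\lambda^{-0.45}$. Let $\zeta=\lambda^{-0.8}$ and $z\in(2\pi/\theta)\Z\cap(0,\zeta]$. Integrating by parts on each interval gives
$$
|\hat\nu(z)-\hat\mu(z)|\le C\lambda^{-0.45}(1+\zeta\lambda^{1.01})\le C\lambda^{-0.24}.
$$
On the other hand, since $s\le\sqrt\lambda$, we have $|\hat\mu(z)|\ge|1-i\lambda z|^{-1}\ge\frac12\lambda^{-0.2}$. Thus $|\hat\nu(z)|\ge1/\lambda$, and Lemma \ref{lem:high} gives
$$
N(\{x:d(x)>s\})\le C(\zeta s)^{-2}\log\lambda=C\eta^{-2}\lambda^{0.6}\log\lambda.
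$$
Every integer is at distance at least $1/2$ from $\theta$. By \eqref{eq:many}, for large $\lambda$ the set $\{x:1/2\le|x-\theta|\le s\}$ has $N$-measure at least $\lambda/25$. Let $S=\sqrt\lambda/10$. We can then choose a measure $N_1\le N$ on this set with $\int(x-\theta)^2N_1(\rd x)=S^2$. It has mass at most $4S^2\le\lambda$.

\emph{Step 3: these jumps blur the peaks of $\mu$.} Let $n=\lceil\sqrt\lambda\rceil$. For $r\le S$ and a distribution $H$, define
$$
W_r=\bigcup_{k=0}^{n-1}[k\theta,k\theta+r],\qquad\Gamma_r(H)=\sup_yH(y+W_r).
$$
Considering the event $\{B=0,\ E_2\le1,\ \lambda\le\Pi<\lambda+n\}$ gives $\Gamma_s(\mu)\ge c\lambda^{-1/2}$. Working modulo $\theta$ gives $\Gamma_S(\mu)\le\lambda^{-1/2}+2S/\lambda$. Further, $|\Gamma_r(\nu)-\Gamma_r(\mu)|\le2n\eps$. Hence, for small $c_0$,
\begin{equation}\label{eq:peaks}
\Gamma_s(\nu)\ge c\,\Gamma_S(\nu)>0.
\end{equation}

Write $\nu=e(N_1)H$. The first factor is the distribution of $\theta K+V$, where $K$ is the number of jumps and $V$ is the sum of their deviations from $\theta$. The variable $V$ has variance $S^2$ and jumps bounded by $s\le S$. By \eqref{eq:LeCam}, it lies in any given interval of length $s$ with probability at most $Cs/S\le C\eta$. For $k,l\in\Z$ consider the events
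$$
A_{k,l}=\left\{kn\le K-\lfloor\rE[K]\rfloor<(k+1)n,\ \ lS\le V-\rE[V]<(l+1)S\right\}.
$$
The fourth moments of $(K-\rE[K])/n$ and $(V-\rE[V])/S$ are at most $4$. Therefore $\sum(1+|k|+|l|)^4\rP(A_{k,l})\le C$, and the Cauchy--Schwarz inequality gives $\sum\rP(A_{k,l})^{1/2}\le C$. In particular, one of these events has probability at least $c$.

On each $A_{k,l}$, the variable $\theta K+V$ lies in a fixed translate of $W_S$. Each of the sets $W_S+W_S$ and $W_S-W_S$ is covered by four translates of $W_S$. The first of these facts gives $\Gamma_S(H)\le C\Gamma_S(\nu)$. Now let $Y\sim H$ be independent of $(K,V)$, and fix $y$. For $A_{k,l}\cap\{\theta K+V+Y\in y+W_s\}$ to occur, $Y$ must lie in a fixed translate of $W_S-W_S$. Given $Y$, the variable $V$ must also lie in one particular interval of length $s$, because $S+s<\theta$. Consequently,
$$
\Gamma_s(\nu)\le4\Gamma_S(H)\sum_{k,l}\left(\rP(A_{k,l})\wedge C\eta\right)\le C\sqrt\eta\,\Gamma_S(\nu).
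$$
For a sufficiently small absolute constant $\eta$, this contradicts \eqref{eq:peaks}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}, Parts 2 and 3]
Let $\lambda$ be a large integer, let $\eta\in(0,1)$, and set $\theta=\lambda^2+\sqrt2$ and $s=\eta\sqrt\lambda$. Let $\mu_t$ be the distribution of
$$
X(t)=\theta\Pi(t)+sG(t/\lambda),
$$
where $\Pi$ is a Poisson process with rate $1$ and $G$ is an independent gamma process with $G(1)$ standard exponential. The pdf of $\mu_\lambda$ is at most $C/(\eta\lambda)$. For $1\le t\le\lambda$, we have $Q(\mu_t,1)\le Ct^{-1/2}$, and the distribution of $(X(t)-\theta t)/(\theta\sqrt t)$ is within $Ct^{-1/2}$ of $\Phi_1$. The last fact follows from the Berry--Esseen bound, since the rescaled gamma term has mean at most $t^{-1/2}$.

We claim that for each $K\ge1$ there is an $\eta$ such that the following holds for all large $\lambda$: if $\nu=\delta_be(N)\in\cL_1$ and
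\begin{equation}\label{eq:K}
N(\{0<|x|\le K\theta\})\ge\lambda/K,
\end{equation}
then $\|\mu_\lambda-\nu\|_K>10^{-3}\lambda^{-1/2}$.

Assume that the last inequality fails. The union of the intervals $[k\theta,k\theta+5s]$ with $|k-\lambda|\le10\sqrt\lambda$ has $\mu_\lambda$-measure at least $0.98$, and hence $\nu$-measure at least $0.9$. Thus $\Re\hat\nu(z)\ge0.9\cos1-0.1>1/3$ for $z\in(2\pi/\theta)\Z\cap(0,1/(5s)]$. By Lemma \ref{lem:high}, $\int(1\wedge d(x)^2/s^2)N(\rd x)\le C$. Since $\sqrt2$ is irrational, there is a $c_K>0$, depending only on $K$, such that $d(x)\ge c_K$ for all integers $x$ with $0<|x|\le K\theta$. For large $\lambda$, \eqref{eq:K} now gives $c_K^2/(K\eta^2)\le C$. This is false for small $\eta$, which proves the claim.

For Part 2 we may assume that $\omega(0+)=0$. Choose $t_0\ge1$, depending only on $\omega$, so large that for all $\eta$ and all $\lambda\ge t_0$ the image of $\nu_{t_0}$ under $x\mapsto(x-\theta t_0)/(\theta\sqrt{t_0})$ is within $\eps_0$ of $\Phi_1$. By the third part of Lemma \ref{lem:low}, the L\'evy measure of $\nu_{t_0}$ gives mass at least $1/8$ to $\{0<|x|\le\theta\sqrt{t_0}\}$. The L\'evy measure of $\nu_\lambda$ is $\lambda/t_0$ times as large, so it satisfies \eqref{eq:K} with $K=8t_0$. With the corresponding $\eta$, the claim gives $\omega(C/(\eta\lambda))\ge10^{-3}\lambda^{-1/2}$ for all large integers $\lambda$. Since $\omega$ is nondecreasing, Part 2 follows.

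For Part 3, let $\nu\in\cL_1$ have no negative jumps. We may assume that $\|\mu_\lambda-\nu\|_K\le\lambda^{-1/2}$. The image of $\nu$ under $x\mapsto(x-\theta\lambda)/(\theta\sqrt\lambda)$ is then within $C\lambda^{-1/2}$ of $\Phi_1$. Let $\bar N$ be its L\'evy measure. By Lemma \ref{lem:low},
$$
\int_{(0,1]}y^2\bar N(\rd y)\ge\frac18\quad\mbox{and}\quad\int_{(0,1]}y^3\bar N(\rd y)\le C\lambda^{-1/2}.
$$
Hence $\int_{(0,K_0/\sqrt\lambda]}y^2\bar N(\rd y)\ge1/16$ for an absolute constant $K_0\ge1$. It follows that \eqref{eq:K} holds with $K=16K_0^2$. The corresponding $\eta$ is absolute, so $\mu_\lambda$ has a pdf bounded by $C/\lambda$, while $\|\mu_\lambda-\nu\|_K>10^{-3}\lambda^{-1/2}$. Taking $\lambda$ of order $1/q$ completes the proof.
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{General tempering functions}

The tempering functions in \cite{GS} need not be monotone. Without monotonicity the explicit process still converges at rate $a$, although we no longer claim an absolute constant.

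\begin{prop}
Let $\mu$ have no Gaussian part and let
$$
M(\rd x)=\left(\eta_-1_{[x<0]}+\eta_+1_{[x>0]}\right)g(x)|x|^{-1-\alpha}\rd x,
$$
where $\alpha\in(0,2)$, $\eta_\pm\ge0$, $\eta_-+\eta_+>0$, and $g\ge0$ is a bounded Borel function with $\lim_{x\to0}g(x)=1$. Then $\|\mu-\nu_{a,1}\|_K=\mathcal O(a)$ as $a\downarrow0$.
\end{prop}

\begin{proof}
A change of variables, as in the proof of Theorem 2 in \cite{GS}, gives constants $A,A'>0$ such that $h_\mu(z)\le A'|z|^\alpha$ for all $z$ and $\Re\Psi_\mu(z)\le-A|z|^\alpha$ for $|z|\ge1$. In particular, $\mu$ has a bounded pdf. After rescaling, Lemma \ref{lem:R} gives $|R(z)|\le a|z|h_\mu(z)$ for $|z|\le1/a$. Let $\eps=1\wedge(A/(2A'))$. For $|z|\le\eps/a$,
$$
\left|\frac{\widehat{T\mu}(z)-\hat\mu(z)}z\right|\le aA'|z|^\alpha e^{\Re\Psi_\mu(z)+A|z|^\alpha/2}.
$$
The integral of the right side over $\R$ is $\mathcal O(a)$. Esseen's smoothing lemma (Chapter V of \cite{Petrov}) with cutoff $\eps/a$ gives $\|\mu-T\mu\|_K=\mathcal O(a)$. Rounding the drift adds an error of the same order.
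\end{proof}

\subsection{Open questions}

Our lower bounds are worst-case statements, in which the extremal distribution depends on $a$ and $q$. We have not determined the slowest possible rate, as $a\downarrow0$, for one fixed distribution with a bounded pdf. The approximation in Theorem \ref{thm:one} is not explicit, and it would be useful to have a formula that attains the exponent $2/3$. Finally, we have treated only the Kolmogorov metric on the line. The same questions can be asked for the $L^p$ distances with $p<\infty$ studied in \cite{GS}, and for lattices in higher dimensions.

\end{document}
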